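\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\xstar}{x^{\star}}
\newcommand{\tmsg}{\tau^{\mathrm{msg}}}
\newcommand{\Fc}{\mathcal{F}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]

\begin{document}
\title{The Worst-Case Bias of Asynchronous Gradient-Push}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that run Asynchronous Gradient-Push at unequal rates are drawn to the minimizer of a re-weighted sum of their objectives. We study how far this point can be from the true minimizer when the $n$ objectives are smooth and strongly convex with condition number $\kappa$, and every local minimizer is within distance $S$ of the true one. The distance is at most $SR$, where $R$ solves a scalar equation involving the Lorenz curve of the weights. In dimension at least three, this bound is attained whenever every weight other than the smallest is shared by two or more agents. For arbitrary weights it is attained up to a factor that tends to one as the largest weight tends to zero. In particular, one agent running at half speed can cause a bias of order $S\min\{\kappa/n,\sqrt\kappa\}$. This disproves the bias bound of Assran and Rabbat, which can be too small by a factor of order $\kappa^{1/4}$. For $n\ge4$ and dimension at least three, we also obtain in closed form the worst-case asymptotic error of the algorithm in the limit of a small common step-size, for every delay bound and every strongly connected network.
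\end{abstract}

\section{Introduction}

We study the accuracy with which $n$ asynchronous agents solve the problem
\begin{equation}\label{eq:problem}
\operatorname*{minimize}_{x\in\R^d}\quad F(x):=\sum_{i=1}^n f_i(x),
\end{equation}
where $f_i$ is known only to agent $i$, is $\mu$-strongly convex, and has an $M$-Lipschitz gradient. Let $\xstar$ and $\xstar_i$ be the minimizers of $F$ and $f_i$, and put $\kappa:=M/\mu$ and $S:=\max_i\norm{\xstar_i-\xstar}$.

In Asynchronous Gradient-Push (AGP), due to Assran and Rabbat~\cite{AR}, agents take gradient steps and exchange Push-Sum messages without waiting for one another. A fast agent therefore contributes more gradients than a slow one. If agent $i$ steadily accounts for a fraction $p_i$ of the total step-size, the relevant objective and its minimizer are
\[
F_p:=\sum_{i=1}^n p_if_i,\qquad \xstar_p:=\operatorname*{argmin}F_p .
\]
We call $\norm{\xstar_p-\xstar}$ the \emph{bias}. It is the part of the error that a smaller step-size does not remove.

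\subsection{The Bias of Asynchronous Gradient-Push}

Theorem~3 of~\cite{AR} asserts that\footnote{We follow the arXiv version. It is stated with $\max_i\min_j(\norm{\xstar_i-\xstar_j}+\norm{\xstar_j-\xstar})$ in place of $S$. The two are equal, because the minimum is attained at $j=i$.}
\begin{equation}\label{eq:AR}
\norm{\xstar_p-\xstar}\le S\Big(\frac\kappa2\sum_{i=1}^n\abs{p_i-\tfrac1n}\Big)^{1/2}.
\end{equation}
According to~\eqref{eq:AR}, a single slow agent costs at most $S\sqrt{\kappa/n}$, so a large network dilutes its effect. We ask for the best bound in terms of the same data $p$, $\kappa$ and $S$.

The answer can be smaller than~\eqref{eq:AR}, but it can also be much larger. When $\kappa$ is large compared with $n^2$, the best bound depends on the rate of the slowest agent relative to the mean, and there is no dilution. Sec.~\ref{sec:simplex} gives a counterexample to~\eqref{eq:AR} that can be read on its own. The proof in~\cite{AR} infers that, of two points, the one closer to $\xstar_j$ has the smaller value of $f_j$. This step fails when the level sets of $f_j$ are not spheres.

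\subsection{Related Work}

\subsubsection*{Optimization with Unequal Update Rates}
AGP is an asynchronous form of the method of Nedi\'c and Olshevsky~\cite{NO}. Later methods remove its bias by rescaling steps~\cite{ZY,SOP} or by tracking gradients~\cite{TSS}. The same re-weighting occurs in asynchronous SGD~\cite{MMR} and in federated learning. There, Wang \textit{et al.}~\cite{Wang} bound the limiting gradient norm in terms of a chi-square divergence between weight vectors, and give a matching example with two clients. Rodio \textit{et al.}~\cite{Rodio} bound the excess loss in terms of such a divergence. These results use other measures of error and heterogeneity, and do not determine the worst case of the left side of~\eqref{eq:AR}.

\subsubsection*{Minimizers of Sums of Convex Functions}
The closest results concern functions whose minimizers lie in a unit ball with an arbitrary center. Hendrickx and Rabbat~\cite{HR} show that the minimizer of the sum is within $1+\sqrt\kappa$ of the center, and that replacing one function moves it by $O(\min\{\sqrt\kappa,\kappa/\sqrt n,\kappa^{3/2}/n\})$. Following work of Kuwaranancharoen and Sundaram~\cite{KS}, Zamani, Glineur and Hendrickx~\cite{ZGH} characterize the possible minimizers of a sum and obtain the tight radius $(\kappa+1)/(2\sqrt\kappa)$. That radius does not depend on the weights. Our problem couples two different sums of the same functions, and the radius of~\cite{ZGH} is the largest value that our bound takes.

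Our extremal instances use two known ideas. Nearly parallel narrow valleys, which place the minimizer of a sum far away, appear in~\cite{HR}. Huber functions are familiar worst cases in performance estimation~\cite{DT,THG}.

\subsection{Contributions and Paper Organization}

We bound the bias by a radius determined by the Lorenz curve of $p$ (Theorem~\ref{th:main}). For $d\ge3$ the bound is exact, at every $\kappa>1$, if every weight other than the smallest is repeated. For $d\ge3$, $n\ge4$ and arbitrary weights, it is sharp up to the factor $(1-\sqrt{p_{\max}-p_{\min}})^{3/2}$.

This determines, up to an absolute constant, the best bound in terms of any $L^q$ norm of the relative rate deviations. A square-root law like~\eqref{eq:AR} holds only for $q=\infty$. We also show that quadratic objectives can be far from the worst case.

Finally, we show that the same radius confines the iterates of AGP when the rates vary in time. For $n\ge4$, $d\ge3$ and a small common step-size $\alpha$, this gives the worst-case asymptotic error under a given delay bound up to $O(\alpha)$ (Theorem~\ref{th:delay}). We do not use the theorems of~\cite{AR}.

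Sec.~\ref{sec:model} sets out the model. Secs.~\ref{sec:static} and~\ref{sec:agp} state the results for re-weighted minimizers and for the algorithm. Sec.~\ref{sec:analysis} contains the proofs, Sec.~\ref{sec:examples} gives examples, and Sec.~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}

\subsection{Communication and Delays}
We use the model of~\cite{AR}. The agents are the vertices of a directed graph with a loop at every vertex. At each time-index $k\ge0$, a set $\mathcal A[k]$ of agents is \emph{active}. These agents take a gradient step and send messages to their out-neighbors.

\begin{assumption}[Connectivity and Bounded Delays]\label{ass:comm}
The graph is fixed and strongly connected. Every agent is active at least once in any $\tau$ consecutive time-indices, and no message is delayed by more than $\tmsg$ time-indices.
\end{assumption}

\subsection{Augmented Graph}
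Each agent has a chain of $\tmsg$ virtual nodes that hold the messages on their way to it. One time-index of communication is described by a column-stochastic matrix $P[k]$ on the agents and virtual nodes. An inactive agent keeps its content. An active agent divides its content equally among its out-neighbors and keeps its own share. Each other share goes to its recipient, or to the position in the recipient's chain given by the delay. A virtual node passes its content one position toward its agent. All nonzero entries of $P[k]$ are at least $1/n$.

\subsection{Objectives}
Replacing $f_i(x)$ by $f_i(\xstar+Sx)/(\mu S^2)$ gives $\mu=1$, $M=\kappa$, $\xstar=0$ and $S=1$. We use this normalization from now on. To undo it, multiply distances by $S$ and divide step-sizes by $\mu$. We fix $\kappa>1$ and write $L:=\kappa-1$.

\begin{definition}[Instance]
Let $\Fc$ be the class of $1$-strongly convex functions on $\R^d$ that have a $\kappa$-Lipschitz gradient and a minimizer in the closed unit ball. An \emph{instance} is a tuple $(f_1,\dots,f_n)\in\Fc^n$ with $\sum_i\nabla f_i(0)=0$.
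\end{definition}

\section{Re-weighted Minimizers}\label{sec:static}

\subsection{Formulation of the Worst-Case Bias}

For a probability vector $p\in\R^n$, let $B(p)$ be the supremum of $\norm{\xstar_p}$ over all instances. The \emph{Lorenz curve} $\Lambda_p:[0,1]\to[0,1]$ takes at $j/n$ the sum of the $j$ smallest entries of $p$, and is linear between these points~\cite{MOA}. Thus $\Lambda_p(w)$ is the share of the work done by the slowest fraction $w$ of the agents. Define
\begin{equation}\label{eq:m}
m(r):=\begin{cases}
\kappa-(\kappa-1)r, & 0\le r\le \frac{\kappa+1}{2\kappa},\\[3pt]
\dfrac{\kappa+1}{4r}+\dfrac{r}{\kappa+1}, & \frac{\kappa+1}{2\kappa}\le r\le\frac{\kappa+1}{2},\\[7pt]
1,& r\ge\frac{\kappa+1}{2}.
\end{cases}
\end{equation}
This function is continuous and nonincreasing, with values in $[1,\kappa]$. For $m\in[1,\kappa]$ put
\begin{align}
\Phi_p(m)&:=\max\Big\{-\sum_ip_ia_i\ :\ \sum_ia_i=0,\ -m\le a_i\le\kappa\Big\}\label{eq:LP}\\
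&\phantom{:}=m-(\kappa+m)\,\Lambda_p\Big(\frac m{\kappa+m}\Big).\label{eq:Phi}
\end{align}
To see the equality, write $a_i=-m+(\kappa+m)t_i$. The constraints become $t_i\in[0,1]$ and $\sum_it_i=nm/(\kappa+m)$, and it is optimal to fill the $t_i$ in increasing order of $p_i$. We call this the \emph{greedy solution}. The function $\Phi_p$ is continuous, nonnegative and nondecreasing, so the following definition is valid.

\begin{definition}[Lorenz Radius]\label{def:R}
$R(p)$ is the unique solution $r\ge0$ of
\[
r=\Phi_p(m(r)),\qquad\text{that is, of}\qquad
\Lambda_p\Big(\frac{m(r)}{\kappa+m(r)}\Big)=\frac{m(r)-r}{\kappa+m(r)} .
\]
\end{definition}

Since $r-\Phi_p(m(r))$ is strictly increasing,
\begin{equation}\label{eq:compare}
r\le R(p)\iff r\le\Phi_p(m(r)).
\end{equation}

\subsection{Main Results for Re-weighted Minimizers}

\begin{theorem}[Worst-Case Bias]\label{th:main}
Let $p\in\R^n$ be a probability vector.
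\begin{enumerate}
\item[(a)] In every dimension, $B(p)\le R(p)$.
\item[(b)] If $d\ge3$ and every value among $p_1,\dots,p_n$ other than the smallest occurs at least twice, then $B(p)=R(p)$, and the supremum is attained.
\item[(c)] If $d\ge3$ and $n\ge4$, then $B(p)\ge\big(1-\sqrt{p_{\max}-p_{\min}}\big)^{3/2}R(p)$.
\end{enumerate}
\end{theorem}

If the weights differ by a factor of at most $\tau$, then $p_{\max}-p_{\min}\le(\tau-1)/n$. In that case Theorem~\ref{th:main} gives $B(p)$ with relative error $O(\sqrt{\tau/n})$, uniformly in $\kappa$. Some condition on the dimension is needed, since for $d=1$ the point $\xstar_p$ lies between the local minimizers and $B(p)\le1$.

For $s\in[0,1]$, let $\varrho(s)$ be the solution of $r=s\,m(r)$. It is increasing in $s$, and~\eqref{eq:m} gives
\begin{equation}\label{eq:rho}
\varrho(s)=\begin{cases}
\dfrac{\kappa s}{1+(\kappa-1)s},& s\le\frac{\kappa+1}{\kappa^2+1},\\[9pt]
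\dfrac{\kappa+1}{2}\sqrt{\dfrac{s}{\kappa+1-s}},& s\ge\frac{\kappa+1}{\kappa^2+1}.
\end{cases}
\end{equation}
In the first case $(\kappa-1)s\le1$ and $\varrho(s)\le\min\{1,\kappa s\}$. In both cases, therefore,
\begin{equation}\label{eq:rhobounds}
\tfrac12\min\{\kappa s,\sqrt{\kappa s}\}\le\varrho(s)\le\sqrt{\kappa s}.
\end{equation}

\begin{corollary}[Slow Agents]\label{cor:slow}
Let $s:=1-np_{\min}$.
\begin{enumerate}
\item[(a)] $R(p)\le\varrho(s)$, with equality if $\kappa s\ge(n-1)^2$.
\item[(b)] Suppose that $j$ agents have weight $p_{\min}$, where $1\le j\le n-2$, and that the others have a common weight. If $d\ge3$, then
\[
B(p)=R(p)=\min\Big\{\frac{\kappa sj}{n-j},\ \varrho(s)\Big\}.
\]
\end{enumerate}
\end{corollary}

Part (a) says that on sufficiently ill-conditioned problems only the slowest agent matters. The value $\varrho(1)=(\kappa+1)/(2\sqrt\kappa)$ is the radius of~\cite{ZGH}. For one agent at half speed we have $s=(n-1)/(2n-1)$, and part (b) gives a bias of order $\min\{\kappa/n,\sqrt\kappa\}$.

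\begin{corollary}[Optimal Exponents]\label{cor:q}
For $q\in[1,\infty]$ let $\Delta_q(p):=(\frac1n\sum_i\abs{1-np_i}^q)^{1/q}$, with $\Delta_\infty(p):=\max_i\abs{1-np_i}$. For $\varepsilon>0$ put
\[
\Psi:=\min\big\{\kappa\varepsilon,\ (\kappa\varepsilon)^{1/(2-1/q)},\ \sqrt\kappa\big\}.
\]
If $d\ge3$, then
\[
\Psi/6\ \le\ \sup\{B(p): n\ge2,\ \Delta_q(p)\le\varepsilon\}\ \le\ 2\Psi .
\]
The lower bound is achieved with a single slow agent whose weight is at least half the mean.
\end{corollary}

The right side of~\eqref{eq:AR} is $\sqrt{\kappa\Delta_1/2}$. By Corollary~\ref{cor:q}, no bound in terms of $\kappa$ and $\Delta_1$ has smaller order than $\min\{\kappa\Delta_1,\sqrt\kappa\}$. The middle exponent is $2/3$ for $q=2$, and it reaches $1/2$ only at $q=\infty$.

\begin{corollary}[Optimal Throttling]\label{cor:cap}
Suppose that agent $i$ can run at any rate $\nu_i\in[0,\sigma_i]$. Among all rate vectors with a given positive sum, $R(\nu/\sum_i\nu_i)$ is minimized by the one of the form $\nu_i=\min\{\sigma_i,\bar\sigma\}$.
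\end{corollary}

Thus, at a given throughput, a common cap on the rates gives the smallest radius. This supports the use of non-blocking barriers proposed in~\cite{AR}, which are designed to hold back the fastest agents.

\begin{proposition}[Quadratic Objectives]\label{prop:quad}
If all functions of an instance are quadratic and all $p_i>0$, then
\[
\norm{\xstar_p}\le\frac{\kappa+1}{2\sqrt\kappa}\Big(1-\frac{n^2}{\sum_i1/p_i}\Big)^{1/2}.
\]
\end{proposition}

For one agent at half speed, the right side is at most $\sqrt{\kappa/(2n)}$. When $\kappa\ge n^2$, least-squares problems therefore miss the worst case by a factor of order at least $\sqrt n$.

\section{Asynchronous Gradient-Push}\label{sec:agp}

\subsection{Formulation of Asynchronous Gradient-Push}
The matrix $X[k]$ has a row $x_v[k]\in\R^d$, and the vector $y[k]$ has an entry $y_v[k]$, for each agent or virtual node $v$. Agents start with arbitrary $x_i[0]$ and with $y_i[0]=1$. Virtual nodes start at zero. The estimate of agent $i$ is $z_i[k]:=x_i[k]/y_i[k]$, and AGP is the recursion
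\begin{equation}\label{eq:agp}
X[k+1]=P[k]\big(X[k]-G[k]\big),\qquad y[k+1]=P[k]\,y[k].
\end{equation}
Row $i$ of $G[k]$ is $\alpha_i[k]\nabla f_i(z_i[k])$ if $i\in\mathcal A[k]$, and all other rows are zero. Put $\ell:=n(\tau+\tmsg)$ and $\eta:=n^{-\ell}$.

\subsection{Main Results for Asynchronous Gradient-Push}

\begin{assumption}[Step-Sizes]\label{ass:step}
There are $\theta\in[0,1]$, $\omega\in(0,1]$ and $0<\alpha\le\eta/\kappa$ such that
$\omega\alpha(k+1)^{-\theta}\le\alpha_i[k]\le\alpha(k+1)^{-\theta}$ whenever $i\in\mathcal A[k]$.
\end{assumption}

For small enough steps, this covers both the constant rule and the rule based on local counters in~\cite{AR}. Fix an integer $W\ge\tau$, and call $\{jW,\dots,(j+1)W-1\}$ the $j$th \emph{window}. Let $p^{(j)}$ be the probability vector whose $i$th entry is proportional to the sum of the step-sizes used by agent $i$ in that window. Below, $C$ denotes constants that depend only on $n$, $\tau$, $\tmsg$, $\kappa$, $W$, $\omega$ and the initial values. They do not depend on $\alpha$.

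\begin{theorem}[Asymptotic Error for Time-Varying Rates]\label{th:dyn}
Suppose that Assumptions~\ref{ass:comm} and~\ref{ass:step} hold. Let $\alpha_\infty:=\alpha$ if $\theta=0$, and $\alpha_\infty:=0$ otherwise. For every instance,
\[
\limsup_{k\to\infty}\max_i\norm{z_i[k]}\le\limsup_{j\to\infty}R(p^{(j)})+C\alpha_\infty .
\]
If $p^{(j)}=p$ for all $j$, then also $\limsup_k\max_i\norm{z_i[k]-\xstar_p}\le C\alpha_\infty$.
\end{theorem}

The weights need not converge for the first bound to hold. The next theorem uses only the delay bound.

\begin{theorem}[Worst-Case Error for a Given Delay Bound]\label{th:delay}
Let $n\ge4$ and $d\ge3$. Suppose that Assumption~\ref{ass:comm} holds and that all agents use the same constant step-size $\alpha\le\eta/\kappa$. Define
\[
s_j:=\frac{(n-j)(\tau-1)}{j+(n-j)\tau},\qquad
R^\star:=\max_{1\le j\le\lceil n/2\rceil}\ \min\Big\{\frac{\kappa s_jj}{n-j},\ \varrho(s_j)\Big\}.
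\]
\begin{enumerate}
\item[(a)] For every instance and every pattern of activations and delays,
\[
\limsup_{k\to\infty}\max_i\norm{z_i[k]}\le R^\star+C\alpha.
\]
\item[(b)] There are an instance and a $\tau$-periodic activation pattern, independent of $\alpha$, such that for every graph and all message delays allowed by Assumption~\ref{ass:comm},
\[
\liminf_{k\to\infty}\min_i\norm{z_i[k]}\ge R^\star-C\alpha.
\]
\item[(c)] If $\tau\ge2$ and $\kappa\ge2n^2$, then $R^\star=\frac{\kappa+1}{2}\sqrt{s_1/(\kappa+1-s_1)}$.
\end{enumerate}
\end{theorem}

In the limit of small steps, the worst-case error is thus $R^\star$, whatever the network and the message delays. For large $n$ and $\kappa\ge2n^2$ it is approximately $\frac12\sqrt{\kappa(1-1/\tau)}$. In this regime, tightening an arbitrarily large delay bound all the way to $\tau=2$ gains a factor of only about $\sqrt2$.

\section{Analysis}\label{sec:analysis}

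\subsection{Preliminaries}

We first record a variational formula for $m$. For $r>0$,
\begin{equation}\label{eq:mvar}
m(r)=\max_{-1\le\gamma\le1}\Big\{\frac L2\Big(\sqrt{r^2+1-2r\gamma}-r\Big)+\frac{\kappa+1}2\gamma\Big\}.
\end{equation}
Indeed, in the variable $\rho=\sqrt{r^2+1-2r\gamma}\in[\abs{r-1},r+1]$, the expression is the concave quadratic
\[
\frac L2(\rho-r)+\frac{\kappa+1}{4r}(r^2+1-\rho^2).
\]
Its vertex is at $\rho=rL/(\kappa+1)<r+1$, where its value is $\frac{\kappa+1}{4r}+\frac r{\kappa+1}$. The vertex is feasible exactly when $\frac{\kappa+1}{2\kappa}\le r\le\frac{\kappa+1}2$. Otherwise the maximum is at $\rho=\abs{r-1}$, that is, at $\gamma=1$. This gives the other two cases of~\eqref{eq:m}.

\begin{lemma}\label{lem:slopes}
Let $f\in\Fc$, let $e$ be a unit vector, and let $r>0$. Put $a:=\ip{\nabla f(0)}{e}$. Then
\[
\abs a\le\kappa\qquad\text{and}\qquad\ip{\nabla f(re)}{e}\ge r+\max\{a,-m(r)\}.
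\]
\end{lemma}
\begin{proof}
Let $c$ be the minimizer of $f$. Then $\abs a\le\norm{\nabla f(0)-\nabla f(c)}\le\kappa$, and strong convexity gives $\ip{\nabla f(re)}{e}\ge r+a$.

The standard inequality $(\kappa+1)\ip{\nabla f(x)}{x-c}\ge\norm{\nabla f(x)}^2+\kappa\norm{x-c}^2$, see~\cite[Theorem~2.1.12]{Nes}, can be written as
\[
\norm{\nabla f(x)-\tfrac{\kappa+1}2(x-c)}\le\tfrac L2\norm{x-c}.
\]
Let $\gamma:=\ip ce\in[-1,1]$. Since $\norm{re-c}^2\le r^2+1-2r\gamma$, we obtain
\[
\ip{\nabla f(re)}{e}\ge\tfrac{\kappa+1}2(r-\gamma)-\tfrac L2\sqrt{r^2+1-2r\gamma}\ge r-m(r),
\]
where the last step uses~\eqref{eq:mvar} and $\frac{\kappa+1}{2}=1+\frac L2$.
\end{proof}

\begin{lemma}\label{lem:drift}
For every instance, every probability vector $p$, and every $x\ne0$ with $\norm x\ge R(p)$,
\[
\ip{\nabla F_p(x)}{x/\norm x}\ge\norm x-R(p).
\]
\end{lemma}
\begin{proof}
Write $x=re$ with $\norm e=1$, and let $a_i:=\ip{\nabla f_i(0)}{e}$, so that $\sum_ia_i=0$. The numbers $\max\{a_i,-m(r)\}$ lie in $[-m(r),\kappa]$ and have a nonnegative sum. Decrease them within this interval to numbers $a_i'$ with sum zero. Then $a'$ is feasible in~\eqref{eq:LP}, and Lemma~\ref{lem:slopes} gives
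\[
\ip{\nabla F_p(x)}{e}\ge r+\sum_ip_ia_i'\ge r-\Phi_p(m(r)).
\]
Finally, $\Phi_p(m(r))\le\Phi_p(m(R(p)))=R(p)$ by monotonicity.
\end{proof}

The next lemma provides the parameters of functions that attain equality in Lemma~\ref{lem:slopes}. A slope $a<-1$ may require a minimizer at some distance $h$ from the line $\R e$. The same $h$ works for all such slopes, which will allow the transverse components of the gradients to cancel.

\begin{lemma}\label{lem:param}
For each $r>0$ there is $h\in[0,1]$ with the following property. Given $a\in[-m(r),\kappa]$, put $h_a:=h$ if $a<-1$ and $h_a:=0$ otherwise. Then there is $\gamma_a$ with $\gamma_a^2+h_a^2\le1$ such that
\begin{equation}\label{eq:param}
\frac{(a+\gamma_a)^2}{L}+(a+\gamma_a)(\gamma_a-t)\le\frac{Lh_a^2}4\qquad\text{for all }t\in[0,r].
\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma$ attain the maximum in~\eqref{eq:mvar}. Put $h:=\sqrt{1-\gamma^2}$ and $\rho:=\sqrt{(r-\gamma)^2+h^2}$.

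If $\abs a\le1$, take $\gamma_a=-a$, which makes the left side of~\eqref{eq:param} zero. If $1<a\le\kappa$, take $\gamma_a=-1$. The left side is then $(a-1)(\frac{a-1}L-1-t)\le0$.

If $a<-1$, take $\gamma_a=\gamma$ and write $b:=a+\gamma<0$. The left side increases with $t$, so it suffices to consider $t=r$. There,~\eqref{eq:param} says that $b$ lies between the roots $b_\pm=\frac L2(r-\gamma\pm\rho)$. We have $b_+\ge0>b$. By~\eqref{eq:mvar}, $b_-=\gamma-m(r)\le b$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Since $\nabla F_p(\xstar_p)=0$, Lemma~\ref{lem:drift} excludes $\norm{\xstar_p}>R(p)$. This proves (a).

We prove (b) and (c) with one construction. We may assume that $r:=R(p)>0$ and, in (c), that $p_{\max}-p_{\min}<1$. Order the agents so that $p_1\le\dots\le p_n$. Fix a unit vector $e$, and let $\Pi$ be the orthogonal projection onto $e^\perp$, which has dimension at least two.

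\emph{Step 1: slopes and transverse directions.}
We choose an optimal solution $a$ of~\eqref{eq:LP} with $m=m(r)$. Any such solution satisfies
\begin{equation}\label{eq:balance}
\sum_ia_i=0,\qquad\sum_ip_ia_i=-r .
\end{equation}
We also split $J:=\{i:a_i<-1\}$ into blocks of two or three consecutive agents. The choices are as follows.

In (b), average the greedy solution over each class of agents with equal weight. The result is optimal and nonincreasing in $i$, so it is nonnegative on the slowest class. Hence $J$ is a union of classes of size at least two, and we split each class separately.

In (c), use the greedy solution itself. Since $m/(\kappa+m)\le1/2$, at least $\lfloor n/2\rfloor\ge2$ of its entries equal $-m$. So $J$ is either empty or a final segment with at least two agents, and it can be split.

To the agents of each block assign unit vectors $u_i\in e^\perp$ with sum zero, namely two opposite vectors or three at angles of $120^\circ$. Put $u_i:=0$ for $i\notin J$. Then $\sum_iu_i=0$. Define $\zeta\ge0$ by
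\[
\zeta^2:=\Big\Vert\sum_ip_iu_i\Big\Vert.
\]
Subtracting a median weight of a block from all its weights does not change its contribution to this sum. The norm of that contribution is therefore at most the range of the weights in the block. Hence $\zeta=0$ in (b), and $\zeta^2\le p_{\max}-p_{\min}<1$ in (c). It remains to construct an instance with $\norm{\xstar_p}\ge\lambda r$, where $\lambda:=(1-\zeta)^{3/2}$.

\emph{Step 2: the functions.}
Take $h$, $h_i:=h_{a_i}$ and $\gamma_i:=\gamma_{a_i}$ from Lemma~\ref{lem:param}. Define
\begin{align*}
Q&:=L(I-\zeta\Pi), & c_i&:=\lambda\gamma_ie-h_iu_i,\\
v_i&:=\lambda(a_i+\gamma_i)e+\tfrac12(1-\zeta)^2Lh_iu_i, & \beta_i&:=v_i^\top Q^{-1}v_i,
\end{align*}
and
\[
f_i(x):=\frac12\norm{x-c_i}^2+\frac{\zeta L}2\norm{\Pi(x-c_i)}^2+\max_{0\le t\le1}\Big\{t\ip{v_i}{x-c_i}-\frac{\beta_it^2}2\Big\}.
\]
The last term is zero if $v_i=0$. Otherwise it is a one-sided Huber function of $\ip{v_i}{x-c_i}$. It is continuously differentiable and piecewise quadratic, and its Hessian on each piece is $0$ or $v_iv_i^\top/\beta_i$. By the Cauchy--Schwarz inequality, $v_iv_i^\top/\beta_i\preceq Q$. Since $I+\zeta L\Pi+Q=\kappa I$, the function $f_i$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient. All three terms are nonnegative and vanish at $c_i$, and $\norm{c_i}\le1$. Thus $f_i\in\Fc$.

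On the half-space $H_i:=\{x:\ip{v_i}{x-c_i}\ge\beta_i\}$, the last term has gradient $v_i$. Therefore
\begin{equation}\label{eq:grad}
\nabla f_i(x)=x+\zeta L\Pi x+\lambda a_ie+Tu_i\quad\text{for }x\in H_i,\qquad
T:=(1+\zeta L)h+\tfrac12(1-\zeta)^2Lh .
\end{equation}

\emph{Step 3: a cylinder contained in every $H_i$.}
Let $x=\lambda te+x'$ with $t\in[0,r]$, $x'\in e^\perp$ and $\norm{x'}\le\zeta h$. Then
\begin{align*}
\ip{v_i}{x-c_i}&\ge\lambda^2(a_i+\gamma_i)(t-\gamma_i)+\tfrac12(1-\zeta)^3Lh_i^2,\\
\beta_i&=\lambda^2(a_i+\gamma_i)^2/L+\tfrac14(1-\zeta)^3Lh_i^2 .
\end{align*}
Since $(1-\zeta)^3=\lambda^2$, inequality~\eqref{eq:param} shows that $x\in H_i$.

\emph{Step 4: the two minimizers.}
The origin lies in the cylinder of Step~3. By~\eqref{eq:balance} and~\eqref{eq:grad}, $\sum_i\nabla f_i(0)=0$, so the $f_i$ form an instance. Next put
\[
x':=-\frac{T}{1+\zeta L}\sum_ip_iu_i .
\]
Using $\zeta L/(1+\zeta L)\le1$, we find
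\[
\norm{x'}\le\zeta^2h+\tfrac12\zeta(1-\zeta)^2h=\tfrac12\zeta(1+\zeta^2)h\le\zeta h .
\]
So $\lambda re+x'$ also lies in the cylinder, and~\eqref{eq:balance} and~\eqref{eq:grad} give $\nabla F_p(\lambda re+x')=0$. Hence $\xstar_p=\lambda re+x'$ and $\norm{\xstar_p}\ge\lambda r$. \qed

\subsection{Proof of Corollary~\ref{cor:slow}}

(a) We have $\Lambda_p(w)\ge(1-s)w$, with equality for $w\le1/n$. By~\eqref{eq:Phi}, $\Phi_p(m)\le sm$, with equality if $(n-1)m\le\kappa$. The inequality gives $R(p)\le\varrho(s)$. If $\kappa s\ge(n-1)^2$, then~\eqref{eq:rhobounds} gives
\[
m(\varrho(s))=\varrho(s)/s\le\sqrt{\kappa/s}\le\kappa/(n-1),
\]
so $\varrho(s)$ solves the equation in Definition~\ref{def:R}.

(b) The two weights differ by $s/(n-j)$. The objective of~\eqref{eq:LP} is this difference times the sum of the $a_i$ over the $j$ slow agents. The largest feasible value of that sum is $\min\{\kappa j,m(n-j)\}$. Hence, for every $1\le j\le n-1$,
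\begin{equation}\label{eq:twoclass}
\Phi_p(m)=s\min\Big\{\frac{\kappa j}{n-j},\ m\Big\}.
\end{equation}
Since $m(\cdot)$ is nonincreasing, the solution of $r=\Phi_p(m(r))$ is the stated minimum. For $j\le n-2$, Theorem~\ref{th:main}(b) applies. \qed

\subsection{Proof of Corollary~\ref{cor:q}}

Suppose that $\Delta_q(p)\le\varepsilon$ and $r:=R(p)>0$. Write $m:=m(r)$ and $w:=m/(\kappa+m)$. By Corollary~\ref{cor:slow}(a) and~\eqref{eq:rhobounds}, $r\le\sqrt\kappa\le\frac{\kappa+1}2$. We claim that $rm\le\kappa$. In the first case of~\eqref{eq:m} this follows from $r\le1$. In the second, $rm\le\frac{\kappa+1}4+\frac\kappa{\kappa+1}\le\kappa$. Consequently $w\le\min\{1,1/r\}$.

Let $t_i\in[0,1]$ be the variables of the greedy solution, whose mean is $w$. H\"older's inequality gives
\[
r=(\kappa+m)\,\frac1n\sum_i(1-np_i)t_i\le2\kappa\varepsilon\,w^{1-1/q}.
\]
Thus $r\le2\kappa\varepsilon$ and $r^{2-1/q}\le2\kappa\varepsilon$, and so $B(p)\le r\le2\Psi$.

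For the lower bound, put $\Psi_+:=\max\{1,\Psi\}$, $n:=\lceil3\Psi_+\rceil$ and $s:=\Psi\Psi_+/(2\kappa)\le1/2$. Give one agent the weight $(1-s)/n$ and divide the rest equally. Then
\[
\Delta_q(p)\le s(2/n)^{1/q}\le\frac{\Psi\Psi_+^{1-1/q}}{2\kappa}\le\varepsilon .
\]
The last step uses $\Psi\le\kappa\varepsilon$ if $\Psi\le1$, and $\Psi^{2-1/q}\le\kappa\varepsilon$ otherwise. We have $\kappa s/(n-1)\ge\Psi/6$, and $\varrho(s)\ge\Psi/4$ by~\eqref{eq:rhobounds}. Corollary~\ref{cor:slow}(b) gives $B(p)\ge\Psi/6$. \qed

\subsection{Proof of Corollary~\ref{cor:cap}}

Order the $\sigma_i$ increasingly. Let $\nu^\star$ be the capped vector, and let $\nu$ be a feasible vector with the same sum. Write $\Sigma_j$ for the sum of the $j$ smallest entries, and $j_0$ for the number of $i$ with $\sigma_i<\bar\sigma$. For $j\le j_0$ we have $\Sigma_j(\nu)\le\sigma_1+\dots+\sigma_j=\Sigma_j(\nu^\star)$. On $j_0\le j\le n$, the sequence $\Sigma_j(\nu)$ is convex and $\Sigma_j(\nu^\star)$ is affine, and the inequality holds at both ends. So $\nu^\star$ has the pointwise largest Lorenz curve. The claim follows from~\eqref{eq:Phi} and~\eqref{eq:compare}. \qed

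\subsection{Proof of Proposition~\ref{prop:quad}}

Write $\nabla f_i(x)=A_i(x-c_i)$ and $\xstar_p=re$ with $r\ge0$ and $\norm e=1$. Put $a_i:=-\ip{A_ie}{c_i}$, so that $\sum_ia_i=0$, and let $V^2:=\sum_ip_ia_i^2$. Since $(A_i-I)(\kappa I-A_i)\succeq0$,
\[
a_i^2\le\norm{A_ie}^2\le(\kappa+1)\,e^\top A_ie-\kappa .
\]
The condition $\ip{\nabla F_p(re)}{e}=0$ now gives, for every real $t$,
\[
r\,\frac{\kappa+V^2}{\kappa+1}\le-\sum_ip_ia_i=-\sum_i(p_i-t)a_i\le V\Big(\sum_i\frac{(p_i-t)^2}{p_i}\Big)^{1/2}.
\]
For $t=n/\sum_ip_i^{-1}$, the last sum equals $1-n^2/\sum_ip_i^{-1}$. It remains to use $V/(\kappa+V^2)\le1/(2\sqrt\kappa)$. \qed

\subsection{Proof of Theorem~\ref{th:dyn}}

The first two steps follow the usual analysis of perturbed Push-Sum~\cite{NO,SOP}. Contraction arguments for synchronous gradient-push appear in~\cite{CCK}. Let $\bar x[k]$ and $\bar g[k]$ be $1/n$ times the sums of the rows of $X[k]$ and $G[k]$. By column stochasticity, $\bar x[k+1]=\bar x[k]-\bar g[k]$, and the entries of $y[k]$ sum to $n$.

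\emph{Step 1: boundedness.}
Content at any node reaches some agent within $\tmsg$ time-indices. From an agent it can cross any prescribed edge within $\tau+\tmsg$ time-indices, or stay in place for as long as required. Hence, in a product of $\ell$ consecutive matrices $P[k]$, every entry in the row of an agent is at least $\eta$. This gives $y_i[k]\ge\eta$ for $k\ge\ell$. For $k<\ell$ we have $y_i[k]\ge n^{-k}\ge\eta$.

Let $D:=\max\{\kappa,\max_i\norm{x_i[0]}\}$. We show by induction that $\norm{x_v[k]}\le Dy_v[k]$ at every node. A gradient step replaces $z_i$ by $z_i-t\nabla f_i(z_i)$, where $t=\alpha_i[k]/y_i[k]\le1/\kappa$. This map is $(1-t)$-Lipschitz and sends $0$ to a point of norm at most $t\kappa$, so it preserves the ball of radius $D$. Multiplication by the nonnegative matrix $P[k]$ also preserves the inequalities. Hence $\norm{z_i[k]}\le D$ and $\norm{\bar x[k]}\le D$. The gradients at these points have norm at most $\kappa(D+1)$.

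\emph{Step 2: consensus.}
Let $\abs{\,\cdot\,}$ denote the sum of the Euclidean norms of the rows of a matrix. The rows of $E[k]:=X[k]-y[k]\bar x[k]^\top$ sum to zero, and
\[
E[k+1]=P[k]\big(E[k]-G[k]+y[k]\bar g[k]^\top\big).
\]
The rows of $-G[k]+y[k]\bar g[k]^\top$ also sum to zero, and its norm is at most $2\abs{G[k]}\le C\alpha(k+1)^{-\theta}$.

Each $P[k]$ is nonexpansive for $\abs{\,\cdot\,}$. A product of $\ell$ consecutive ones contracts matrices whose rows sum to zero by the factor $1-\eta$. Indeed, subtracting $\eta$ from every entry in one agent's row does not change its action on such matrices, and leaves a nonnegative matrix with column sums $1-\eta$. Summing the resulting geometric series, and using $(k+1)/(k'+1)\le k-k'+1$ for $k'\le k$, we obtain
\begin{equation}\label{eq:consensus}
\norm{z_i[k]-\bar x[k]}\le\abs{E[k]}/\eta\le C\alpha(k+1)^{-\theta}\qquad\text{for all large }k.
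\end{equation}

\emph{Step 3: comparison with gradient flow.}
Put $\xi_j:=\bar x[jW]$ and $b_j:=\alpha(jW+1)^{-\theta}$. Let $\Gamma_j$ be $1/n$ times the sum of all step-sizes used in window $j$. Every agent is active in every window, so $\omega b_j/2\le\Gamma_j\le Wb_j$ for $j\ge1$. For large $j$, Step~1 and~\eqref{eq:consensus} give $\norm{z_i[k]-\xi_j}\le Cb_j$ throughout the window. Therefore
\[
\norm{\xi_{j+1}-\xi_j+\Gamma_j\nabla F_{p^{(j)}}(\xi_j)}\le Cb_j^2 .
\]
Let $\phi$ solve $\dot\phi=-\nabla F_{p^{(j)}}(\phi)$ with $\phi(0)=\xi_j$. The gradient norm is nonincreasing along this flow. So $\phi(\Gamma_j)$ differs from $\xi_j-\Gamma_j\nabla F_{p^{(j)}}(\xi_j)$ by at most $\kappa^2(D+1)\Gamma_j^2/2$, and $\norm{\xi_{j+1}-\phi(\Gamma_j)}\le Cb_j^2$.

Fix $R'>\limsup_jR(p^{(j)})$ and let $U(x):=\max\{\norm x-R',0\}$. For large $j$, Lemma~\ref{lem:drift} gives $\frac d{dt}\norm\phi\le-(\norm\phi-R')$ whenever $\norm\phi>R'$. Hence $U(\phi(t))\le e^{-t}U(\xi_j)$. Since $U$ is $1$-Lipschitz and $\omega b_j\le1$,
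\[
U(\xi_{j+1})\le(1-\omega b_j/4)\,U(\xi_j)+Cb_j^2 .
\]
We have $\sum_jb_j=\infty$ and $b_j\to\alpha_\infty$, so $\limsup_jU(\xi_j)\le4C\alpha_\infty/\omega$. Letting $R'$ decrease to $\limsup_jR(p^{(j)})$ proves the first claim.

For the second claim, repeat the argument with $U(x):=\norm{x-\xstar_p}$. Strong convexity again gives $U(\phi(t))\le e^{-t}U(\xi_j)$. \qed

\subsection{Proof of Theorem~\ref{th:delay}}

Take $W=\tau$. For $0\le j\le n$, let $\pi^j$ be the probability vector proportional to $(1,\dots,1,\tau,\dots,\tau)$, with $j$ ones. For $1\le j\le n-1$ we have $1-n\pi^j_{\min}=s_j$. Since $\lceil n/2\rceil\le n-2$, Corollary~\ref{cor:slow}(b) gives
\[
R^\star=\max_{1\le j\le\lceil n/2\rceil}R(\pi^j).
\]

(a) The weight vector $p$ of any window is proportional to a vector of activation counts $\nu\in[1,\tau]^n$. For fixed $a$, the ratio $-\sum_i\nu_ia_i/\sum_i\nu_i$ is monotone in each $\nu_i$ separately, so it is maximized at a vertex of the cube. Hence $\Phi_p(m)\le\max_j\Phi_{\pi^j}(m)$.

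The terms with $j=0$ and $j=n$ vanish. For $n/2\le j<n$, equation~\eqref{eq:twoclass} and $m\le\kappa$ give $\Phi_{\pi^j}(m)=s_jm$, which is nonincreasing in $j$. The maximum can therefore be restricted to $1\le j\le\lceil n/2\rceil$. Taking $m=m(R(p))$ and using~\eqref{eq:compare}, we get $R(p)\le R^\star$. Now apply Theorem~\ref{th:dyn}.

(b) Let $j$ attain the maximum. Activate the first $j$ agents at the multiples of $\tau$, and the others at every time-index. Every window then has weight vector $\pi^j$. Theorem~\ref{th:main}(b) provides an instance with $\Vert\xstar_{\pi^j}\Vert=R^\star$, and the second claim of Theorem~\ref{th:dyn} applies.

(c) For $\tau\ge2$ we have $s_1\ge\frac{n-1}{2n-1}$, so $\kappa s_1\ge(n-1)^2$. Corollary~\ref{cor:slow}(a) gives $R(\pi^1)=\varrho(s_1)$ and $R(\pi^j)\le\varrho(s_j)\le\varrho(s_1)$. The second case of~\eqref{eq:rho} applies because $s_1\ge3/7$ and $\kappa\ge32$. \qed

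\section{Examples}\label{sec:examples}

\subsection{An Instance in Which Any Slow Agent Causes a Large Bias}\label{sec:simplex}

The instances of Theorem~\ref{th:main} are built with knowledge of which agents are slow. The following one is not.

Let $n\ge5$ and $\kappa=2n^2-3n$, so that $\kappa+1=(n-1)(2n-1)$. Let $u_1,\dots,u_n\in\R^{n-1}$ be the unit vectors pointing to the vertices of a regular simplex. They satisfy $\sum_iu_i=0$ and $\ip{u_i}{u_j}=-1/(n-1)$ for $i\ne j$. Define
\[
f_i(x):=\tfrac12\norm{x+u_i}^2+(\kappa-1)\,\psi\big(1+\ip{u_i}{x}\big),\qquad
\psi(t):=\begin{cases}0,&t\le0,\\ t^2/2,&0\le t\le\frac12,\\ t/2-1/8,&t\ge\frac12.\end{cases}
\]
Then $f_i\in\Fc$, its minimizer is $-u_i$, and
\[
\nabla f_i(x)=x+\tfrac{\kappa+1}2u_i\qquad\text{whenever }\ip{u_i}{x}\ge-\tfrac12 .
\]
In particular, $\xstar=0$ and $S=1$.

Now let any one agent $j$ run at half the rate of the others. Then $\sum_ip_iu_i=-u_j/(2n-1)$. The point $x=\frac{n-1}2u_j$ satisfies $\ip{u_i}{x}\ge-\frac12$ for all $i$, and hence $\nabla F_p(x)=0$. Therefore
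\[
\norm{\xstar_p-\xstar}=\frac{n-1}2 .
\]
The right side of~\eqref{eq:AR} is $\sqrt{(2n-3)(n-1)/(2n-1)}<\sqrt{n-1}$. So~\eqref{eq:AR} fails by a factor greater than $\sqrt{n-1}/2$, which is of order $\kappa^{1/4}$, whichever agent is slow.

\subsection{Numerical Values}

Table~\ref{tab} evaluates the formulas for $n=100$ and $\kappa=10^4$. In the worst case, one slow agent does more harm than fifty. The experiment used to validate~\eqref{eq:AR} in~\cite{AR} delays half of the agents in a least-squares problem. In the corresponding row of the table,~\eqref{eq:AR} holds for all instances.

\begin{table}[h]
\centering
\caption{Bias in units of $S$ when $j$ of $100$ agents run at half speed, with $\kappa=10^4$ and $d\ge3$.}\label{tab}
\vspace{0.5em}
\begin{tabular}{cccc}
\hline
$j$ & Exact worst case & Right side of~\eqref{eq:AR} & Upper bound for quadratics\\
\hline
1 & 35.27 & 7.05 & 3.51\\
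50 & 28.87 & 40.82 & 16.67\\
98 & 7.00 & 13.86 & 4.93\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The Lorenz radius replaces~\eqref{eq:AR} as a bound on the bias of AGP. In dimension at least three it cannot be improved when the weights above the smallest are repeated, and it is asymptotically sharp whenever the largest weight is small. For $n\ge4$ it also gives the exact small-step worst-case error under a delay bound. On ill-conditioned problems this error is already of order $S\sqrt\kappa$ at $\tau=2$, which strengthens the case for correcting the weights as in~\cite{ZY,SOP,TSS}.

We have not determined $B(p)$ exactly for all weight vectors with isolated values, where the transverse gradients in our construction need not cancel, nor in dimension two. Another question is the corresponding formula when the ball containing the local minimizers is not centered at $\xstar$, as in~\cite{HR,ZGH}.

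\end{document}
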